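# Flow-Based Bounds on Optimal Caching with Either Random Sizes or Random Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

How few misses can a cache achieve when objects differ in size? The flow-based offline optimal (FOO) of Berger, Beckmann and Harchol-Balter brackets this NP-hard quantity between a min-cost flow and its rounding. They showed that the gap between the two is asymptotically negligible when requests are independent *and* sizes are drawn from a bounded continuous distribution. Their theorem gives no rate and does not cover correlated requests.

We prove that either source of randomness is enough. Consider $N$ requests, a cache of capacity $C$, and unit miss costs. For **every fixed request sequence**, if sizes are i.i.d. from any continuous distribution, then the expected gap per request tends to zero as $C\to\infty$. If sizes are independent, lie in $(0,S]$, and have densities at most $\varphi/S$, then the expected gap is $O(N\sqrt{\varphi S/C})$. We prove a matching lower bound for $2\le\varphi\le C/(100S)$. For **every fixed assignment of distinct sizes** at most $S$, if requests are i.i.d., then the expected gap is $O(N\sqrt{S/C})$, whatever the popularities. With neither kind of randomness, the gap can be $\Omega(N)$ in arbitrarily large caches, even with distinct sizes within a factor of two.

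## 1 Introduction

A caching policy is judged by its misses, and the natural yardstick is the offline optimum, OPT. With variable object sizes, computing OPT is NP-hard [2, 3]. Berger, Beckmann and Harchol-Balter [1] proposed a substitute called FOO. It solves a min-cost flow problem in which objects may be cached fractionally. The flow's cost, FOO-L, is a lower bound on OPT. Discarding every fractionally cached object gives an upper bound, FOO-U. *For which workloads are these two bounds close, and how close are they?*

### 1.1 The problem: Explaining FOO's accuracy on correlated traces

The main theorem of [1] states that $\text{FOO-U}-\text{FOO-L}=o(N)$ in probability when requests are independent and sizes are random. The experiments in [1] suggest that more is true. On storage traces with strongly correlated requests, the measured relative error stays below 0.3%. The theorem does not apply to these traces. Where it does apply, it does not say how fast the error decreases as the cache grows.

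### 1.2 Our approach: Counting tied intervals

Linear programming duality puts a price on cache space at each time step. FOO can cache an object fractionally between two requests only if storing it for that interval costs exactly one miss. We call such an interval *tied*.

The prices depend on the whole input, and we make no attempt to determine them. Instead, we show that *no* choice of prices ties many overlapping intervals. Random sizes guarantee this, and so do random requests. Because the total price is at most $N/C$, few intervals are tied overall.

### 1.3 Summary of results

Table 1 compares our guarantees with the earlier one. The upper bounds hold for every optimal flow, every trace length and every number of objects.

| Result | Requests | Sizes | Gap per request |
|---|---|---|---|
| [1] | i.i.d., diverging popularities, long trace | i.i.d., continuous, bounded | $o(1)$ |
| Theorem 1(a) | **any fixed sequence** | independent, in $(0,S]$, density $\le\varphi/S$ | $O(\sqrt{\varphi S/C})$ |
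| Theorem 1(b) | **any fixed sequence** | i.i.d., continuous | $o(1)$ as $C\to\infty$ |
| Theorem 2 | i.i.d. | **any distinct sizes** $\le S$ | $O(\sqrt{S/C})$ |
| Theorem 3 | worst case | as in Theorem 1(a), $2\le\varphi\le C/(100S)$ | $\Omega(\sqrt{\varphi S/C})$ |
| Corollary 2 | worst case | worst case, distinct, in $[S/2,S]$ | $\Omega(1)$ |

*Table 1: Bounds on $(\text{FOO-U}-\text{FOO-L})/N$. Our bounds for random inputs are in expectation.*

### 1.4 Contributions

- We remove the independence of requests from FOO's guarantee, and allow unbounded sizes (Theorem 1).
- We show that, alternatively, the randomness of sizes can be removed. Distinct sizes may then depend on popularity in any way (Theorem 2).
- We determine the worst-case rate over request sequences, up to a constant factor, in both the capacity and the density bound. The same construction shows that the two kinds of randomness cannot both be removed (Section 6).

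## 2 Background and Motivation

### 2.1 The existing guarantee uses two kinds of randomness

Theorem 2 of [1] assumes that requests are sampled independently from a popularity distribution on $M$ objects, and that sizes are sampled from a fixed continuous distribution with bounded support. It also assumes that $N\ge M\log^2M$, and that $C\to\infty$ with $M$ so as to keep the miss ratio constant. The proof combines a precedence relation between nested intervals with a coupon collector argument. One of its error terms decays only doubly logarithmically in the number of cached objects.

Later work has developed knapsack bounds for offline caching [4], bounded the performance of non-anticipative policies [5], and evaluated FOO with monetary miss costs [6]. We know of no later result that weakens the hypotheses of FOO's guarantee or gives it a rate.

### 2.2 Other rounding schemes do not bound FOO's gap

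Minimizing misses admits a 4-approximation [7]. Maximizing hits is a case of unsplittable flow on a path, which has a polynomial-time approximation scheme [8].

The closest result on the relaxation itself is due to Chekuri, Mydlarz and Shepherd [9, Corollary 3.4]; see also [10, Lemma 3.7]. If all sizes are at most $\delta C$, with $\delta<(3-\sqrt5)/2$, they construct an integer solution with at least $(1-\sqrt\delta-\delta)/(1+\sqrt\delta)$ times the fractional number of hits. Thus, on every trace,

$$\text{OPT}-\text{FOO-L}\le 2\sqrt\delta\,N. \tag{1}$$

Their algorithm groups objects by size and solves a new problem for each group. FOO-U instead relies on the optimal flow already being nearly integer. That property is our subject, and it does not follow from (1): Corollary 2 gives inputs on which (1) is $o(N)$ while FOO's gap is $\Omega(N)$. We do not claim a better approximation ratio for general caching.

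### 2.3 Our tools come from duality and first-moment counting

The interval and flow formulations are those of [1], and prices are the standard dual variables. Independent inputs with bounded densities are a standard model in smoothed analysis [11, 12]. Our union bounds follow the classical first-moment argument for longest increasing subsequences [13]. Lemma 4 resembles the counting of regions in deformations of the braid arrangement [14], but we prove it directly because we need degenerate cases as well.

## 3 Why Few Intervals Are Tied

This section gives the intuition for the proofs in Sections 4 and 5.

Take the trace **a b a b** with sizes 2 and 3 and capacity 4. The two intervals overlap in the middle step. FOO caches all of **a** and two thirds of **b**. A price of $1/3$ per byte on the middle step explains this choice. Storing **a** costs $2/3$ of a miss, which is worthwhile. Storing **b** costs exactly one miss, so **b** is tied.

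Now take $r$ intervals that share a step. The price of each is the sum of a part up to that step and a part after it. The first part grows as the interval starts earlier, and the second grows as it ends later. If all $r$ intervals are tied, their inverse sizes are therefore a sum of two monotone sequences. For two nested intervals this says that the inner one cannot belong to the smaller object, which is the comparison behind the precedence relation of [1].

For large $r$ the condition is far more restrictive. With random sizes it has probability $O(1/r)^r$. There are $O(m/r)^r$ ways to choose $r$ out of $m$ intervals, so only about $\sqrt m$ of them can be tied at a common step. With random requests we reach a similar conclusion by counting the orders in which the intervals can start and end. Taking $m\approx C/S$ leads to the rate $\sqrt{S/C}$.

## 4 Formal Definition of FOO and Its Prices

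### 4.1 Notation and definitions

A trace $\sigma_1,\dots,\sigma_N$ requests objects from a finite set. Object $o$ has size $s(o)>0$, and $s_i=s(\sigma_i)$. Let $\ell_i$ be the time of the next request to $\sigma_i$, and let $I$ be the set of $i$ for which there is one.

*Step* $t$ lies between requests $t$ and $t+1$. *Interval* $i\in I$ has length $\ell_i-i$ and covers the steps $E_i=\{i,\dots,\ell_i-1\}$. Intervals of the same object cover disjoint sets of steps.

**Definition 1 (FOO [1]).** Let $x\in[0,1]^I$ maximize $\sum_i x_i$ subject to

$$\mathrm{slack}_t(x):=C-\sum_{i:\,t\in E_i}s_ix_i\ \ge\ 0\qquad\text{for every step }t.$$

Then $\text{FOO-L}=\sum_i(1-x_i)$ and $\text{FOO-U}=\sum_i(1-\lfloor x_i\rfloor)$.

This is the min-cost flow problem of [1], where the outer edge of interval $i$ carries flow $s_i(1-x_i)$. OPT is the minimum of $\sum_i(1-x_i)$ over feasible integer $x$, so $\text{FOO-L}\le\text{OPT}\le\text{FOO-U}$.

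Let $\Omega_{\mathrm f}$ be the number of intervals that are fractional in at least one optimal solution. For every optimal $x$,

$$G(x):=\text{FOO-U}-\text{FOO-L}=\sum_{i:\,0<x_i<1}x_i\ \le\ \Omega_{\mathrm f}.$$

### 4.2 Fractional intervals are tied

A *price vector* assigns $p_t\ge0$ to each step. Write $p(A)$ for the total price of the steps in $A$, and $|p|$ for the total price of all steps. The vector $p$ *ties* interval $i$ if $s_i\,p(E_i)=1$. Define

$$D(p)=C|p|+\sum_i\bigl(1-s_ip(E_i)\bigr)^+ .$$

**Lemma 1 (Prices).** *For all $p$ and $x$,*

$$D(p)-\sum_ix_i=\sum_tp_t\,\mathrm{slack}_t(x)+\sum_i\bigl(1-s_ip(E_i)\bigr)^+(1-x_i)+\sum_i\bigl(s_ip(E_i)-1\bigr)^+x_i. \tag{2}$$

*Moreover, there is a price vector $p^*$ with $|p^*|\le N/C$ that ties every interval counted by $\Omega_{\mathrm f}$.*

*Proof.* Identity (2) follows from $\sum_tp_t\,\mathrm{slack}_t(x)=C|p|-\sum_is_ip(E_i)x_i$.

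Minimizing $D$ is the dual linear program. A minimizer $p^*$ therefore satisfies $C|p^*|\le D(p^*)=\sum_ix_i\le N$ for every optimal $x$. The terms on the right of (2) are then nonnegative and sum to zero. Hence $0<x_i<1$ implies $s_ip^*(E_i)=1$. ∎

**Lemma 2 (Counting by price).** *Let $\mathcal F$ be a family of intervals tied by $p$, each of size at most $b$ and each covering only steps in $A$. If every step is covered by at most $r$ members of $\mathcal F$, then $|\mathcal F|\le r\,b\,p(A)$.*

*Proof.* $|\mathcal F|=\sum_{i\in\mathcal F}s_ip(E_i)\le b\sum_{t\in A}r\,p_t$. ∎

**Definition 2 (Bundles).** A *bundle* is a set of intervals that cover a common step. It is *tieable* if some price vector ties all its members.

The members of a bundle belong to different objects. For a fixed trace, whether the bundle is tieable depends only on those objects' sizes. If $p$ ties a bundle at step $t$, then

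$$\frac1{s_i}=u_i+v_i,\qquad u_i=p(\{i,\dots,t\}),\qquad v_i=p(\{t+1,\dots,\ell_i-1\}). \tag{3}$$

Here $u_i\ge0$ is nondecreasing when the members are listed by decreasing $i$. Likewise, $v_i\ge0$ is nondecreasing when they are listed by increasing $\ell_i$.

## 5 FOO Is Asymptotically Optimal under Either Assumption

Section 5.1 states the upper bounds. Sections 5.2 and 5.3 show that tieable bundles are small under each assumption, and Section 5.4 completes the proofs. We have not optimized the constants.

### 5.1 Main results and assumptions

**Assumption A (Random sizes).** The trace is arbitrary and fixed. The sizes of different objects are independent random variables.

**Theorem 1 (Random sizes suffice).** *Suppose Assumption A holds.*

*(a) If every size has a density bounded by the same nonincreasing function $g:(0,\infty)\to[0,\infty)$, then*

$$\mathbb E[\Omega_{\mathrm f}]\le\frac{340\,N}{\sqrt C}\int_0^\infty\sqrt{g(s)}\,ds .$$

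*(b) Suppose all sizes have the same continuous distribution function. For every $\varepsilon>0$ there is a $C^*$, depending only on $\varepsilon$ and this distribution, such that $\mathbb E[\Omega_{\mathrm f}]\le\varepsilon N$ for every trace and every $C\ge C^*$.*

Part (a) covers three useful cases.

- For sizes in $(0,S]$ with densities at most $\varphi/S$, the bound is $340N\sqrt{\varphi S/C}$.
- Take arbitrary sizes at most $S$, and multiply each by an independent uniform factor in $[1-\eta,1]$, where $0<\eta\le1$. We may use $g(s)=1/(\eta s)$ on $(0,S]$, and the bound is $680N\sqrt{S/(\eta C)}$.
- For a fixed lognormal distribution, or a fixed Pareto distribution with finite mean, the bound is $O(N/\sqrt C)$, although sizes are unbounded.

Our second assumption also permits bounded dependence between requests.

**Assumption B (Random requests).** The sizes are fixed, pairwise distinct, and at most $S$. There are a probability distribution $\rho$ on objects and a number $\lambda\ge1$ such that, for every time $\tau$, object $o$ and history,

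$$\rho_o/\lambda\ \le\ \mathbb P[\sigma_\tau=o\mid\sigma_1,\dots,\sigma_{\tau-1}]\ \le\ \lambda\rho_o .$$

I.i.d. requests are the case $\lambda=1$.

**Theorem 2 (Random requests suffice).** *Under Assumption B,*

$$\mathbb E[\Omega_{\mathrm f}]\le1000\,\lambda^{3/2}N\sqrt{S/C}.$$

Each of Theorems 1(b) and 2 implies the theorem of [1]. For the first, condition on the trace and apply Markov's inequality. For the second, condition on the sizes, which are almost surely distinct. This gives an explicit rate.

**Corollary 1 (A rate in the original model).** *Let requests be i.i.d. Independently of the requests, let sizes be i.i.d. from a continuous distribution on $(0,S]$. Then for all $N$, $C$ and $\varepsilon>0$,*

$$\mathbb P[\text{FOO-U}-\text{FOO-L}\ge\varepsilon N]\le\frac{1000}{\varepsilon}\sqrt{S/C}.$$

### 5.2 Random sizes keep tieable bundles small

This section uses Assumption A. Fix $b>0$ and call $(b/2,b]$ the *band*. Define:

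- $\Omega_b$, the number of intervals with size in the band that are tied by $p^*$;
- $q=\max_o\mathbb P[s(o)\in(b/2,b]]$;
- $\theta(r)$, the supremum of $\mathbb P[s(o)\in J]$ over objects $o$ and subranges $J$ of the band of length at most $4b/r$.

**Lemma 3 (From one bundle to the whole trace).** *Let $r\ge1$ be an integer.*

*(i) The probability that a fixed bundle of $r$ intervals is tieable and has all its sizes in the band is at most $(16\,\theta(r))^r$.*

*(ii) If $b\le C$ and $r\ge174\,(C/b)\,\theta(r)$, then*

$$\mathbb E[\Omega_b]\le\frac{3rNb}{C}+Nq\,2^{-r}.$$

*Proof.* (i) Suppose the event occurs, and take $u_i,v_i$ from (3). Put $\xi=2/(br)$, $U_i=\lfloor u_i/\xi\rfloor$ and $V_i=\lfloor v_i/\xi\rfloor$. Since $1/s_i<2/b$, these integers lie in $\{0,\dots,r-1\}$. Each of $U$ and $V$ is nondecreasing in an order fixed by the trace. So the pair $(U,V)$ has at most $\binom{2r-1}{r}^2\le16^r$ possible values.

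Fix one such value. It confines each $1/s_i$ to a range of length $2\xi$. Within the band, this confines $s_i$ to a range of length at most $2\xi b^2=4b/r$. The $r$ sizes are independent, so this has probability at most $\theta(r)^r$. A union bound over $(U,V)$ proves (i).

(ii) A tied interval in the band has price at least $1/b$, while $|p^*|\le N/C$. Thus $\Omega_b=0$ if $N<C/b$. Otherwise, let $m=\lceil C/b\rceil$, so that $m\le N$ and $m\le2C/b$. Divide the trace into windows of at most $m$ consecutive requests. We need only $\lceil N/m\rceil\le2Nb/C$ windows. Assign each interval to the window in which it starts.

Call interval $i$ *crowded* if its window contains a tieable bundle of $r$ intervals, all with sizes in the band and none belonging to object $\sigma_i$. By (i),

$$\mathbb P[i\text{ is crowded}]\le\binom mr(16\,\theta(r))^r\le\Bigl(\frac{32e\,(C/b)\,\theta(r)}{r}\Bigr)^r\le2^{-r}.$$

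This event is independent of $s_i$. Hence the expected number of crowded intervals with size in the band is at most $Nq\,2^{-r}$.

Now consider the uncrowded intervals of a window $W$ that have size in the band and are tied by $p^*$. At most $r$ of them cover any one step, because $r+1$ would make each other crowded. In particular, at most $r$ cover the step that leaves $W$. The others cover only steps with indices in $W$, so by Lemma 2 there are at most $rb\,p^*(W)$ of them. Summing over windows gives at most

$$r\cdot\frac{2Nb}{C}+rb\,|p^*|\le\frac{3rNb}{C}$$

uncrowded intervals. ∎

### 5.3 Random requests keep tieable bundles small

This section uses Assumption B. The sizes are now fixed, so we read (3) as a restriction on the orders in which intervals start and end.

**Definition 3 (Admissible orders).** Let $w_1,\dots,w_r$ be real numbers. A pair $(\alpha,\beta)$ of orderings of $\{1,\dots,r\}$ is *admissible* if $w=u+v$ for some $u$ that is nondecreasing along $\alpha$ and some $v$ that is nondecreasing along $\beta$.

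**Lemma 4 (Few orders are admissible).** *If $w_1,\dots,w_r$ are distinct, then at most $128^r\,r!$ of the $(r!)^2$ pairs are admissible.*

The proof is in Appendix A.

For $h=1,2,4,\dots$, say that an interval has *scale* $h$ if its length lies in $[h,2h)$. Let $Z_{t,h}$ be the largest number of intervals in a tieable bundle whose members all have scale $h$ and cover step $t$.

**Lemma 5 (Bundles at one scale).** *For every integer $r\ge144\lambda^{3/2}\sqrt h$, we have $\mathbb P[Z_{t,h}\ge r]\le2^{-r}$. Consequently, $\mathbb E[Z_{t,h}]\le145\lambda^{3/2}\sqrt h$.*

*Proof.* Fix a set $O$ of $r$ objects. Suppose they have intervals of scale $h$ that form a tieable bundle at step $t$. The starts lie among the $2h$ positions up to $t$, and the ends lie among the $2h$ positions after $t$. By (3), the order by decreasing start and the order by increasing end form an admissible pair for the distinct numbers $1/s(o)$. By Lemma 4, the number of possible placements of the $r$ intervals is at most

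$$128^r\,r!\binom{2h}{r}^2\le\frac{(512h^2)^r}{r!}.$$

Fix a placement. For it to occur, each $o\in O$ must be requested at its two endpoints and nowhere in between. We bound the probability of this by the chain rule.

Each endpoint of $o$ contributes a factor of at most $\lambda\rho_o$. At any other time, a set $O'\subseteq O$ of objects is forbidden. That time contributes a factor of at most $1-\rho(O')/\lambda\le\exp(-\rho(O')/\lambda)$. Each object is forbidden at no fewer than $h-2r$ such times. So the placement has probability at most

$$\prod_{o\in O}\lambda^2\rho_o^2\,e^{-\rho_o(h-2r)/\lambda}\ \le\ e^{2r}\prod_{o\in O}\lambda^2\rho_o^2\,e^{-\rho_oh/\lambda}\ \le\ \Bigl(\frac{e\lambda^3}{h}\Bigr)^r\prod_{o\in O}\rho_o .$$

The first inequality uses $\rho(O)\le1\le\lambda$. The second uses $ye^{-yh/\lambda}\le\lambda/(eh)$ for $y\ge0$.

Finally, $\sum_{|O|=r}\prod_{o\in O}\rho_o\le1/r!$. Therefore

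$$\mathbb P[Z_{t,h}\ge r]\le\frac{(512e\lambda^3h)^r}{(r!)^2}\le\Bigl(\frac{512e^3\lambda^3h}{r^2}\Bigr)^r\le2^{-r},$$

because $1024e^3<144^2$. Summing the tail probabilities gives the bound on the mean. ∎

### 5.4 Combining the bounds: Proofs of Theorems 1 and 2

*Proof of Theorem 1(a).* Let $b$ range over the integer powers of two, so that $\Omega_{\mathrm f}\le\sum_b\Omega_b$ by Lemma 1. Fix $b$ and put $\gamma=g(b/2)$. Then $q\le b\gamma$ and $\theta(r)\le4b\gamma/r$. We claim that

$$\mathbb E[\Omega_b]\le85\,Nb\sqrt{\gamma/C}. \tag{4}$$

There are three cases.

- If $C\gamma\le1$, then $\mathbb E[\Omega_b]\le Nq\le Nb\gamma\le Nb\sqrt{\gamma/C}$.
- If $C\gamma>1$ and $b>C$, then the right side of (4) exceeds $N$.
- Otherwise, take $r=\lceil27\sqrt{C\gamma}\,\rceil\le28\sqrt{C\gamma}$. Then $174(C/b)\theta(r)\le696\,C\gamma/r\le r$. Lemma 3(ii) gives $\mathbb E[\Omega_b]\le84Nb\sqrt{\gamma/C}+Nb\gamma/r$, and $\gamma/r\le\sqrt{\gamma/C}$.

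This proves (4). Since $g$ is nonincreasing, $b\sqrt{g(b/2)}\le4\int_{b/4}^{b/2}\sqrt g$. Summing (4) over $b$ finishes the proof. ∎

*Proof of Theorem 1(b).* Choose finitely many of these bands, say $n$, with total probability at least $1-\varepsilon/5$. Intervals with sizes outside them contribute at most $\varepsilon N/5$ in expectation.

For each chosen band, take $r=\lceil\varepsilon C/(5nb)\rceil$. As $C\to\infty$, we have $r\to\infty$, and so $\theta(r)\to0$ by uniform continuity of the distribution function. For large $C$, Lemma 3(ii) therefore applies and gives

$$\mathbb E[\Omega_b]\le N\Bigl(\frac{3\varepsilon}{5n}+\frac{3b}{C}+2^{-r}\Bigr)\le\frac{4\varepsilon N}{5n}.$$

The required size of $C$ does not depend on the trace. Summing over the $n$ bands finishes the proof. ∎

*Proof of Theorem 2.* Put $k=C/S$ and $a=\lambda^{3/2}$. We may assume $k\ge1$. We count the intervals tied by $p^*$, one scale at a time, using $1/(1-2^{-1/2})<3.42$ for the geometric sums.

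*Long intervals ($h>k$).* Each interval of scale $h$ covers at least $h$ steps. So at most $\sum_tZ_{t,h}/h$ of them are tied. By Lemma 5, the expected total over these scales is at most

$$\sum_{h>k}\frac{145aN}{\sqrt h}\le\frac{496\,aN}{\sqrt k}.$$

*Short intervals ($h\le k$).* Put $r_h=\lceil144a\sqrt h+\log_2k\rceil$. Call step $t$ *bad* for scale $h$ if $Z_{t,h}\ge r_h$. At most $2h$ intervals of scale $h$ cover any step. By Lemma 5, the expected number of short intervals that cover a step bad for their scale is at most

$$\sum_h2h\cdot N\cdot\frac{2^{-144\sqrt h}}{k}\le\frac Nk .$$

The remaining tied intervals of scale $h$ cover each step at most $r_h-1$ times. By Lemma 2, there are at most $(r_h-1)S|p^*|\le(144a\sqrt h+\log_2k)N/k$ of them. Since $(1+\log_2k)\log_2k\le6\sqrt k$, the sum over $h\le k$ is at most $(493a+6)N/\sqrt k$.

The three contributions add up to at most $1000\,aN/\sqrt k$. ∎

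## 6 The Square-Root Rate Is Optimal over All Traces

This section bounds the gap $G$ itself from below, for every optimal flow. We measure sizes in units of $S$, so $S=1$.

### 6.1 Main result and construction

**Theorem 3 (Matching lower bound).** *For all $\varphi\ge2$ and $C\ge100\varphi$, there are arbitrarily long traces, with independent sizes in $[1/2,1]$ of density at most $\varphi$, such that*

$$\mathbb E\Bigl[\min_{x\text{ optimal}}G(x)\Bigr]\ge10^{-6}N\sqrt{\varphi/C}.$$

*For $\varphi=2$, the sizes are i.i.d. uniform on $[1/2,1]$.*

Take $\varphi=C/100$ and fix a realization with distinct sizes that attains at least the expectation. This yields the following.

**Corollary 2 (Some randomness is needed).** *For every $C\ge200$, there are arbitrarily long traces with distinct sizes in $[1/2,1]$ on which every optimal flow has $\text{FOO-U}-\text{FOO-L}\ge10^{-7}N$.*

The idea is to make FOO keep the cache almost exactly full. Valuable objects of random size then leave gaps that can be filled only by objects of size close to $1/2$. Such gaps cannot be filled with whole objects.

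Let $L$ be the smallest multiple of 4 with $L\ge\sqrt{\varphi C}$. Then $L\le2\sqrt{\varphi C}\le C/5$. Put

$$m=\lceil1000L/\varphi\rceil,\qquad n=\lfloor4(C-2L)/3\rfloor,$$

and take any $T\ge600L^2$ with $T\equiv1\pmod L$. The trace consists of rounds $1,\dots,T+L$ and has three kinds of objects.

- There are $n$ *residents*, with sizes uniform on $[1/2,1]$. Each is requested in rounds $1,\,1+L/4,\,1+L/2,\dots,T+L$.
- For each $j\in\{1,\dots,T\}$ there is one *probe*, with size $z_j$ uniform on $[1/2,1]$. It is requested in rounds $j,\,j+L/4,\,j+L/2,\,j+3L/4,\,j+L$.
- For each $j\in\{1,\dots,T\}$ there is a *pool* of $m$ objects, with sizes uniform on $[1/2,\,1/2+1/\varphi]$. Each is requested in rounds $j$ and $j+L$.

Probe $j$ and pool $j$ form *group* $j$. Within round $j$, the last requests of group $j-L$ come before the first requests of group $j$. Thus each step is covered by intervals from at most $L$ groups. Counting requests gives

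$$N\le T(2m+5)+5nT/L\le4100\,T\sqrt{C/\varphi}. \tag{5}$$

*Checkpoint* $j$ is the step between rounds $j$ and $j+1$. Write $d_j(x)$ for the slack there.

Give each checkpoint price $2/L$, and every other step price zero. Resident and probe intervals then have price $1/2$, and pool intervals have price $2$. By (2), the quantity $\Delta(x)=D(p)-\sum_ix_i$ equals

$$\underbrace{\frac2L\sum_jd_j(x)}_{\Delta_1}+\underbrace{\sum_{i\text{ resident or probe}}(1-s_i/2)(1-x_i)}_{\Delta_2}+\underbrace{\sum_{i\text{ pool}}(2s_i-1)x_i}_{\Delta_3}.$$

All three terms are nonnegative for feasible $x$. The optimal solutions are exactly the feasible solutions that minimize $\Delta$.

### 6.2 Optimal flows waste little

Let $R$ be $C$ minus the total size of the residents.

**Lemma 6 (A nearly perfect solution).** *With probability at least $1/2$, we have $L\le R\le4L$. Conditional on any resident sizes with this property,*

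$$L\cdot\mathbb E\Bigl[\min_{x\text{ feasible}}\Delta(x)\Bigr]\le16L^2+T/16 .$$

*Proof.* We have $\mathbb E[R]\in[2L,2L+1]$ and $\operatorname{Var}R=n/48\le L^2/72$. Chebyshev's inequality gives the first claim.

For the second, cache all resident and probe intervals completely. From pool $j$, cache a total amount $R/L-z_j\in[0,7/2]$, using only its seven smallest objects. Each group then occupies $R/L$, so the solution is feasible, and $\Delta_2=0$.

The slack is zero at checkpoints $L,\dots,T$. It is at most $4L$ at each of the other $2L-2$ checkpoints. Hence $\Delta_1\le16L$.

The $l$-th smallest size in a pool has mean $1/2+l/(\varphi(m+1))$. Hence

$$\mathbb E[\Delta_3]\le T\sum_{l=1}^7\frac{2l}{\varphi m}=\frac{56T}{\varphi m}\le\frac{T}{16L}.\qquad∎$$

### 6.3 Little waste forces fractional decisions

Let $\|y\|$ denote the distance from $y$ to the nearest multiple of $1/2$. This function satisfies the triangle inequality.

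**Lemma 7 (Waste or fractions).** *For every feasible $x$,*

$$\sum_{j=L+1}^T\|z_j-z_{j-L}\|\ \le\ \sum_{i:\,0<x_i<1}x_i+L\,\Delta(x).$$

*Proof.* Let $Y_j=\sum_{i\in\text{pool }j}s_ix_i$. Let $\mu_j$ be the sum of $s_i(1-x_i)$ over the resident and probe intervals that cover checkpoint $j$. For $L\le j\le T$, computing the load at checkpoint $j$ gives

$$\sum_{j'=j-L+1}^{j}(z_{j'}+Y_{j'})=R-d_j+\mu_j .$$

Subtracting consecutive equations yields, for $L<j\le T$,

$$\|z_j-z_{j-L}\|\le\|Y_j\|+\|Y_{j-L}\|+d_j+d_{j-1}+\mu_j+\mu_{j-1}.$$

The left side of the lemma is therefore at most $2\sum_j\|Y_j\|+2\sum_jd_j+2\sum_j\mu_j$. We bound the three sums separately.

First, write $s_ix_i=x_i/2+(s_i-1/2)x_i$. The term $x_i/2$ is a multiple of $1/2$ unless $x_i$ is fractional. Hence

$$2\sum_j\|Y_j\|\le\sum_{i:\,0<x_i<1}x_i+\Delta_3 .$$

Second, $2\sum_jd_j=L\Delta_1$.

Third, each resident or probe interval covers $L/4$ checkpoints and satisfies $s_i\le2(1-s_i/2)$. Hence $2\sum_j\mu_j\le L\Delta_2$. Adding the three bounds proves the lemma. ∎

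*Proof of Theorem 3.* Condition on resident sizes with $L\le R\le4L$. Each difference $z_j-z_{j-L}$ is uniform modulo $1/2$, so $\mathbb E\|z_j-z_{j-L}\|=1/8$. Apply Lemma 7 to the optimal solutions, and then use Lemma 6. The conditional expectation of $\min_{x\text{ optimal}}G(x)$ is at least

$$\frac{T-L}{8}-16L^2-\frac T{16}\ \ge\ \frac T{32},$$

because $T\ge600L^2$. Since $G\ge0$, the unconditional expectation is at least $T/64$. Together with (5), this proves the theorem. ∎

## 7 Conclusion and future work

We asked for which workloads FOO's two bounds are close. Independent requests are not needed: i.i.d. continuous sizes make FOO asymptotically exact on every request sequence, including scans and loops. For independent sizes at most $S$ with densities at most $\varphi/S$, where $2\le\varphi\le C/(100S)$, the worst-case expected gap is $\Theta(N\sqrt{\varphi S/C})$. Random sizes are not needed either, provided that requests are i.i.d. and sizes are bounded and distinct.

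Two questions remain open. Our lower bound uses a structured trace, so we do not know whether the exponent $1/2$ in Theorem 2 is optimal. We have also treated only unit miss costs, and it would be useful to know which other cost models admit similar guarantees.

## Appendix A: Proof of Lemma 4

We encode each admissible pair by a record from which the pair can be recovered, and then count the records.

*Proof.* Fix an admissible pair $(\alpha,\beta)$, viewed as two lists. A representation $w=u+v$ as in Definition 3 gives a bipartite graph $H$. Its left vertices are the distinct values of $u$, and its right vertices are the distinct values of $v$. For each $i$, an edge labelled $i$ joins $u_i$ to $v_i$. Choose a representation for which $H$ has the fewest vertices.

*The graph is connected.* Suppose not, and pick one component. For its edges $i$, replace $(u_i,v_i)$ by $(u_i+y,\,v_i-y)$. Move $y$ away from zero in a direction in which one of this component's left values approaches a left value of another component. Stop the first time that two previously distinct values on the same side meet. Both monotonicity conditions still hold, and there are fewer vertices. This contradicts our choice.

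*The record.* Choose a spanning tree $F$ of $H$, with $f\le r$ edges, and root it at the smallest left vertex. By shifting $u$ and $v$ in opposite directions, we may assume that the root has value zero. Order the tree edges at each left vertex by $\alpha$, and at each right vertex by $\beta$. We record three things.

1. For each list, we record the positions at which a new value begins and the positions that hold labels of $F$. There are at most $16^r$ possibilities, and this information determines $f$.
2. We record $F$ as a rooted tree with ordered children, in at most $4^f$ ways, and its edge labels, in $r!/(r-f)!$ ways. At each non-root vertex, we also record where the parent edge falls among the child edges. A vertex with $c$ children has $c+1\le2^c$ choices, so this takes at most $2^f$ ways in total.
3. We record the bijection that matches the position in $\alpha$ of each label outside $F$ to its position in $\beta$. There are $(r-f)!$ possibilities.

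The number of records is thus at most $16^r\cdot8^r\cdot r!=128^r\,r!$.

*Recovering the pair.* The values at the two ends of edge $i$ add up to $w_i$. Starting from the root, item 2 therefore determines the value of every vertex. These values, with the recorded edge order at each vertex, determine the order of the labels of $F$ in both lists. Item 1 then gives the positions of those labels. It also gives the value at every position, since the $j$-th run of equal values in a list carries the $j$-th smallest value on that side.

For each pair of positions matched in item 3, the two values add up to $w_i$, where $i$ is the label at those positions. The numbers $w_i$ are distinct, so this identifies $i$. The record therefore determines $(\alpha,\beta)$. ∎
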